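# Region Models between Convex Polyominoes and Convex Polygons: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for region detection in Markov random fields depend on the number of admissible regions. Two classes have been proposed: convex polyominoes, of which $e^{\Theta(P)}$ have perimeter $P$, and convex lattice polygons, of which only $e^{\Theta(P^{2/3})}$ do. We ask along how many directions a polyomino must be convex to pass from the first class to the second. We count the polyominoes that are convex along all lattice directions of length at most $D$, with the sharp constant in the exponent for every $D$. A uniformly random one becomes digitally convex at $D\sim \frac16(\zeta(2)/\zeta(3))^{1/3}P^{1/3}\log P$, with an explicit Gumbel law in the critical window. Below the threshold, for growing $D$, four flat facets appear. We also prove a local large deviation principle in which the affine perimeter is replaced by a functional with a capped radius of curvature.

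**Index Terms:** Region detection, enumeration of polyominoes, digital convexity, Farey series, large deviations.

## I. Introduction

### A. Model Classes in Region Detection

Samples from a Gaussian Markov field may be too scarce to reveal its edges. Soloveychik and Tarokh [1] proposed to look instead for the spatial regions on which the coupling is constant. Their lower bounds come from Fano's inequality, whose main input is the logarithm of the number of admissible regions.

They treat two classes. The first consists of convex polyominoes (CPMs), which have no gaps in any row or column. The second consists of convex lattice polygons (CPGs), or the polyominoes inscribed in them. Near a given curve, CPMs are counted by an entropy integral [2]. CPGs are far fewer and are counted by the affine perimeter [3], [4]. The two theories appear side by side in [1] and lead there to different sample complexity bounds.

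### B. Convexity along Many Directions

Rows and columns are only the two shortest lattice directions. One can also forbid gaps along diagonals, then along knight's moves, and so on through all directions of $\ell_1$-length at most $D$. We call this *convexity of order $D$*. Order one gives the CPMs, and infinite order gives the polyominoes inscribed in convex polygons. The two classes of [1] are thus the ends of a single scale, which suggests the following question.

*At what order does a convex polyomino become a convex polygon, and what lies in between?*

In the worst case the order must be linear in the perimeter. Three left-aligned rows of $1$, $D$ and $2D+1$ cells have perimeter $4D+8$ and are convex of order $D$, but not of order $D+1$. For typical polyominoes the answer is much smaller.

### C. Our Contribution

First, we locate the threshold for a uniformly random polyomino and find the limit law in its window. Second, we determine the logarithmic cardinality of the class for all $D$ simultaneously. Third, we describe the typical shape. At a fraction $t<1$ of the threshold, the curved part of the boundary carries a fraction $t^3$ of the perimeter, and the rest forms four facets. Fourth, we count the polyominoes near an arbitrary convex curve. All four results rest on an exact encoding of the boundary by Farey pairs.

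Section II fixes notation. Section III states the results and compares them with earlier work. Section IV gives the encoding, and Section V concludes. The proofs occupy Appendices A–D.

## II. Setup and Notation

### A. Polyominoes

Write $|u|=|u_1|+|u_2|$, and $\|u\|$ for the Euclidean norm. Let $\mathcal P$ be the set of primitive vectors of $\mathbb Z^2$, and let $\mathcal P_D=\{u\in\mathcal P:|u|\le D\}$. A polyomino is a finite union of unit cells connected through their sides. We identify it with the set $A\subset\mathbb Z^2$ of cell centers and write $\partial A$ for its boundary polygon.

**Definition 1.** A set $A\subset \mathbb Z^2$ is *$u$-convex* if $\{j\in\mathbb Z:y+ju\in A\}$ is an interval for every $y\in\mathbb Z^2$. A *$D$-CPM* is a polyomino that is $u$-convex for all $u\in\mathcal P_D$. A polyomino is *digitally convex* if $A=\operatorname{conv}(A)\cap\mathbb Z^2$.

The $\infty$-CPMs are exactly the digitally convex polyominoes. This is classical [5] and also follows from Lemma 2 below. For even $P$, let $M_D(P)$ be the number of $D$-CPMs of perimeter $P$, up to translation.

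Let $s_D>0$ solve
$$e^{-s_D}+e^{-Ds_D}=1,$$
and put $s_\infty=0$. Then $s_1=\log2$, and $s_D\sim(\log D)/D$ as $D\to\infty$. Set
$$\kappa=\frac{\zeta(3)}{\zeta(2)},\qquad \sigma=\Big(\frac{8\kappa}{P}\Big)^{1/3},\qquad D_*=\frac1\sigma\log\frac1\sigma\sim\frac{P^{1/3}\log P}{6\kappa^{1/3}}.$$
If $P\to\infty$ and $D/D_*\to t\in[0,\infty]$, then $\sigma/s_D\to t$. The letters $c,C$ denote positive constants, and $\varphi$ is Euler's function.

### B. Convex Sets

Distances between planar sets are Hausdorff distances, minimized over translations. Functions on the unit circle are extended to the plane by $f(a\omega)=af(\omega)$, $a\geq0$. Arc length on the circle is $d\omega$.

For a compact convex set $K$, let $\mu_K$ be the image of arc length on $\partial K$ under the counterclockwise unit tangent. The map $K\mapsto\mu_K$ is a homeomorphism from translation classes onto the finite measures with zero barycenter, under weak convergence. It takes Minkowski sums to sums [6].

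The density $\rho$ of the absolutely continuous part of $\mu_K$ is the radius of curvature. The number $\operatorname{per}(K)=\int|\omega|\,d\mu_K$ is the perimeter of the circumscribed rectangle. Finally, let
$$K_0=\Big\{y\in[-\tfrac18,\tfrac18]^2:\ \sqrt{1-8|y_1|}+\sqrt{1-8|y_2|}\ge1\Big\}.$$
This body is bounded by four parabolic arcs. Its measure is $\mu_0=\frac14|\omega|^{-3}d\omega$, and $\operatorname{per}(K_0)=1$.

## III. Enumeration of the Intermediate Classes

### A. The Main Result

**Theorem 1 (Threshold for Digital Convexity).** *Let $P\to\infty$ and*
$$\sigma D=\log\frac1\sigma+\frac12\log\log\frac1\sigma+x+o(1),\qquad x\in\mathbb R. \tag{1}$$
*The probability that a uniformly random $D$-CPM of perimeter $P$ is digitally convex satisfies*
$$\frac{M_\infty(P)}{M_D(P)}\longrightarrow\exp\Big(-\frac{36}{\pi^2}e^{-2x}\Big).$$

*Proof.* See Appendix C. ∎

The ratio is monotone in $D$. It therefore tends to $0$ for $D\le(1-\varepsilon)D_*$ and to $1$ for $D\ge(1+\varepsilon)D_*$.

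### B. Cardinality and Typical Shape

**Theorem 2 (Cardinality at Every Order).** *As $P\to\infty$, uniformly in $1\le D\le\infty$,*
$$\log M_D(P)\sim\min_{s\ge s_D}\Big(sP+\frac{4\kappa}{s^2}\Big).$$
*In particular, if $D/D_*\to t$, then*
$$\log M_D(P)\sim\begin{cases}s_DP,&t=0,\\ \kappa^{1/3}\,(2/t+t^2)\,P^{2/3},&0<t\le1,\\ 3\kappa^{1/3}P^{2/3},&1\le t\le\infty.\end{cases}$$

**Theorem 3 (Faceting).** *Let $D,P\to\infty$ with $D/D_*\to t\in[0,\infty]$, and put $\lambda=\min(t,1)^3$. Let $A$ be a uniformly random $D$-CPM of perimeter $P$, and fix $\varepsilon>0$. With probability tending to one, $\partial A/P$ is within $\varepsilon$ of the boundary of*
$$\lambda K_0+(1-\lambda)R$$
*for some axis-parallel, possibly degenerate, rectangle $R$ of perimeter one.*

*Proof of Theorems 2 and 3.* See Appendix B. ∎

The facets explain the logarithm in $D_*$. A nearly horizontal side may step up at arbitrary places without violating convexity of order $D$, provided the steps are at least $D-1$ cells apart. This gives entropy about $(\log D)/D$ per unit length. Extra length spent on a convex arc gives entropy $\sigma$ per unit. The two rates cross at $D\sim D_*$.

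**Remark 1.** Theorem 2 supplies the numerator in Fano's inequality. Suppose a uniformly random $D$-CPM determines couplings in $[\theta-\delta,\theta]$ on a fixed $d$-regular graph with $p$ vertices. Assume the precision matrix has unit diagonal and $0<\delta<\theta<1/d$. By the computation in [1, Appendix D], any two such models have divergence at most $dp\delta^2/(2(1-d\theta)^2)$. Consistent recovery from $n$ samples thus requires
$$n\ge(2-o(1))\,\frac{(1-d\theta)^2}{dp\delta^2}\,\log M_D(P).$$
We do not claim that this bound is attained.

### C. Counting near a Given Curve

Let $K$ be a convex body. Denote by $M_D(K,\varepsilon,N)$ the number of $D$-CPMs, up to translation, for which $\partial A/N$ is within $\varepsilon$ of $\partial K$. For $\tau\ge0$, cap the radius of curvature by setting
$$r(\omega)=\min\Big\{\rho(\omega),\ \frac{2\kappa}{\tau^3|\omega|^3}\Big\},$$
with $r=\rho$ when $\tau=0$. Define
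$$I_\tau(K)=3\Big(\frac\kappa4\Big)^{1/3}\int r^{2/3}d\omega+\tau\Big(\operatorname{per}(K)-\int|\omega|\,r\,d\omega\Big).$$

**Theorem 4 (Local Large Deviations).** *Let $D,N\to\infty$ with $N^{1/3}s_D\to\tau\in[0,\infty)$. Then*
$$\lim_{\varepsilon\to0}\liminf_{N\to\infty}\frac{\log M_D(K,\varepsilon,N)}{N^{2/3}}=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{\log M_D(K,\varepsilon,N)}{N^{2/3}}=I_\tau(K).$$
*If instead $N^{1/3}s_D\to\infty$, the same holds with speed $Ns_D$ and limit $\operatorname{per}(K)$.*

*Proof.* See Appendix D. ∎

At $\tau=0$ this is the multiple of the affine perimeter that counts CPGs. For $\tau>0$, the lower bound is attained by building gently curved arcs partly from convex pieces and partly from short facets.

### D. Related Works

Both ends of the scale are known. CPMs were counted by perimeter by Delest and Viennot [7], and their large deviations are studied in [2]. The count and parabolic shape of convex lattice chains are due to Vershik [3], Bárány [8] and Sinai [9], and the large deviation principle to Vershik and Zeitouni [4]. Bodini, Duchon, Jacquot and Mutafchiev [10] and Bureaux and Enriquez [11] counted boundary arcs of digitally convex polyominoes. We use the following consequence of their work:
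$$\log\,[z^\ell]\prod_{q\ge1}(1-z^q)^{-\varphi(q)}\sim3(\kappa/4)^{1/3}\ell^{2/3}. \tag{2}$$

Convexity along a fixed finite set of directions is familiar in discrete tomography, where the emphasis is on reconstruction [12]. We know of no earlier enumeration with a growing set of directions.

For $D=\infty$, our encoding is the factorization into Christoffel words of Brlek, Lachaud, Provençal and Reutenauer [13]. The obstructions in its proof are Provençal's minimal non-convex words [14]. The use of independent geometric variables and a local limit theorem is Sinai's method [9], developed in [15]. The variational bound in Appendix D follows the form of Lutwak's definition of affine surface area [16].

## IV. Boundary Encoding

### A. Sectors and Chains

List $\mathcal P_D$ counterclockwise from $e_1=(1,0)$, and call a pair $(u,v)$ of consecutive vectors a *sector*. In the first quadrant, $u\mapsto u_2/|u|$ maps $\mathcal P_D$ onto the Farey series of order $D$. Standard properties of that series [17, Ch. III] give the following facts.

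- The set $\mathcal P_D$ is built from the four unit vectors by repeatedly inserting $u+v$ between neighbors $u,v$. Neighbors always satisfy $\det(u,v)=1$.
- In each quadrant, the pairs with $\det(u,v)=1$ correspond bijectively to the coprime pairs $(q,q')=(|u|,|v|)$.
- The sectors of order $D$ are the pairs with $q,q'\le D<q+q'$. Their angles are $O(1/D)$.

A *block* in the sector $(u,v)$ is a possibly empty word in the letters $u,v$ that does not end with $v$. A *chain of order $D$* consists of one block for each sector. We read it counterclockwise as a polygonal line. Its *length* is the sum of $|u|$ over its letters. The blocks of one quadrant form a *quarter chain*.

To *spell* a chain, undo the insertions, each time replacing the letter $u+v$ by the word $vu$. This gives a path of unit steps with the same length and endpoint.

For a path $w$ with steps $e_1,e_2$, let $U(w)$ be the set of lattice points lying weakly above and weakly to the left of some vertex of $w$.

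**Lemma 1.** *Spelling is a bijection from the first-quadrant chains of order $D$ onto the paths $w$ that do not end with $e_2$ and for which $U(w)$ is $u$-convex for all $u\in\mathcal P_D$. Any other path not ending with $e_2$ has vertices $y$ and $y+ju$, with $u\in\mathcal P_D$ and $j\ge2$, such that $y+u\notin U(w)$.*

Let $w_0,\dots,w_3$ be the spellings of the four quarters of a closed chain. We call the chain *simple* if the lattice polygon
$$\gamma=e_1\,w_0\ \ e_2\,w_1\ \ (-e_1)\,w_2\ \ (-e_2)\,w_3 \tag{3}$$
is self-avoiding.

**Lemma 2.** *Formula (3) is a bijection from the simple closed chains of order $D$ and length $L=P-4$ onto the boundaries of $D$-CPMs of perimeter $P$. If $D\ge P$, these polyominoes are digitally convex.*

When $D$ is at least the length of a chain, no block contains both letters. The chain is then just a multiset of primitive vectors. We call such multisets chains of order $\infty$.

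### B. A Product Formula

Let $F_D(z)$ count first-quadrant chains by endpoint, where $z^u=z_1^{u_1}z_2^{u_2}$. Thus $F_\infty=\prod(1-z^u)^{-1}$, the product being over primitive $u$ with $u_1>0$ and $u_2\ge0$.

**Lemma 3.** *We have $F_D=F_\infty G_D$, where*
$$G_D(z)=\prod_{\substack{\det(u,v)=1\\ |u|+|v|>D}}\left(1+\frac{z^{2(u+v)}}{(1-z^u-z^v)(1-z^{u+v})}\right) \tag{4}$$
*and $u,v$ range over the closed first quadrant. In particular, $G_D$ has nonnegative coefficients.*

### C. Scaling Limits

The *step measure* of a chain $w$ is $\mu_w=\sum\|u\|\,\delta_{u/\|u\|}$, summed over its letters. Thus $\mu_w(f)=\sum f(u)$.

**Lemma 4.** *Let $D,N\to\infty$, and let $w$ be closed chains of order $D$ and length $O(N)$, with polygons $\gamma$. For a compact convex set $K$, we have $\gamma/N\to\partial K$ if and only if $\mu_w/N\to\mu_K$. If this holds and $\mu_K$ charges every open quadrant, then $w$ is eventually simple.*

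Lemmas 1–4 are proved in Appendix A.

## V. Conclusion

The two region models of [1] are joined by the polyominoes of convexity order $D$. Along this family the logarithmic cardinality takes every growth exponent between $1$ and $2/3$. Three changes occur at $D\sim D_*$: the count reaches its polygonal value, the facets disappear, and the typical polyomino becomes digitally convex. We have not determined the law of the rectangle in Theorem 3, or detection algorithms that exploit an intermediate order.

## Appendix A: Properties of the Encoding

*Proof of Lemma 1.* The set $U(w)$ is stable under adding any $u$ with $u_1\le0\le u_2$. Hence only directions strictly inside the first quadrant need checking. We use induction on the insertions. Initially the only sector is $(e_1,e_2)$, and there is nothing to prove.

Suppose $w$ is spelled by a chain for the current set of directions. Extend this chain by an incoming horizontal ray and an outgoing vertical ray, and let $\Omega$ be the closed region on its left. Replacing $u+v$ by $vu$ moves the line across a lattice triangle of area $1/2$. Such a triangle contains no lattice points besides its vertices. Therefore $\Omega\cap\mathbb Z^2=U(w)$.

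Now insert $m=u+v$ into the sector $(u,v)$. Use the coordinates $\xi(y)=y_1+y_2$ and $h(y)=\det(m,y)$. The extended chain is the graph of a function $H$, and $\Omega=\{h\ge H(\xi)\}$. All steps before the block of $(u,v)$ decrease $h$, and all steps after it increase $h$. Moreover $h(u)=-1$, $h(m)=0$ and $h(v)=1$.

Replace every factor $vu$ of this block by $m$. There are two cases.

*Case 1: in the resulting word, every $u$ precedes every $v$.* Cut the word after its last $u$, or at its start if there is none. This gives blocks for $(u,m)$ and $(m,v)$. They are the only blocks that spell the old one, because a concatenation of two such blocks has no factor $vu$. Along the refined chain, $h$ weakly decreases and then weakly increases. Every line $h=\text{const}$ therefore meets the region on its left in an interval, and $U(w)$ is $m$-convex.

*Case 2: some $v$ precedes some $u$.* The word then contains $vm^ku$ with $k\ge1$. This piece runs from a vertex $y$ of $w$ to the vertex $y+(k+1)m$, and $h>h(y)$ along its interior. Hence $y+m\notin U(w)$, as required. ∎

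*Proof of Lemma 2.* The boundaries of CPMs are the self-avoiding lattice polygons having the same perimeter as their circumscribed rectangles [1, Appendix C]. Traverse one counterclockwise, and cut it at its first point on each side of the rectangle. This gives the form (3), which proves the bijection for $D=1$.

Start $w_0$ at the center of the leftmost bottom cell of $A$. It repeatedly climbs a column to the height of the lowest cell of the next column and then steps right. Adjacent columns overlap, so all vertices of $w_0$ belong to $A$. Also
$$U_0:=U(w_0)=A+\{y\in\mathbb Z^2:y_1\le0\le y_2\}.$$
Define $U_1,U_2,U_3$ in the same way, by rotation.

We claim that $A=\bigcap U_i$. If $y\notin A$, then one horizontal and one vertical ray from $y$ miss $A$. Since $A$ is connected, it lies either strictly inside the quadrant bounded by these rays or outside it. In both cases some closed quadrant with apex $y$ misses $A$. So $y\notin U_i$ for some $i$.

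If each $w_i$ spells a quarter chain of order $D$, then each $U_i$ is $u$-convex for $u\in\mathcal P_D$, and so is $A$. Otherwise Lemma 1 gives $y,y+ju\in A$ with $y+u\notin A$.

Finally, for $D\ge P$ the quarter chains are convex lines. Each $U_i$ is then the set of lattice points in a convex region, and hence so is $A$. ∎

*Proof of Lemma 3.* Put $a=z^u$ and $b=z^v$. Blocks in $(u,v)$ have generating function $(1-b)/(1-a-b)$. Inserting $u+v$ divides the generating function of chains by
$$\frac{(1-a-ab)(1-b-ab)}{(1-a-b)(1-ab)}=1+\frac{a^2b^2}{(1-a-b)(1-ab)}.$$
Multiply over all remaining insertions. Each coefficient stabilizes after finitely many of them. ∎

*Proof of Lemma 4.* Replace each block by its chord. The chords are in counterclockwise order, so they bound a convex polygon $\Pi$. Since sectors have angles $O(1/D)$, the chain stays within $O(N/D)$ of $\partial\Pi$, and $(\mu_w-\mu_\Pi)/N\to0$ weakly.

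A quarter chain and its spelling have the same lattice points on their left, so they are within $O(1)$ of each other. Thus each quarter of $\gamma$ is within $o(N)$ of the corresponding quarter of $\partial\Pi$. The equivalence now follows from Section II-B.

Each quarter of $\gamma$ is monotone. Adjacent quarters meet only at their common endpoint: for instance, $e_1w_0$ never exceeds its final height, while $e_2w_1$ immediately rises above it and never descends. If $\mu_K$ charges every open quadrant, then $\partial K$ is a Jordan curve. Any subsequential limits of the four scaled quarters are consecutive arcs of it, each of positive length. Opposite quarters are therefore eventually disjoint. ∎

## Appendix B: Cardinality and Limit Shape

By Lemma 2 we may assume $D$ is finite.

### A. Auxiliary Estimates

Primitive vectors have density $1/\zeta(2)$, so as $s\to0$,
$$s^2\sum_{u\in\mathcal P}\psi(su)\to\frac1{\zeta(2)}\int_{\mathbb R^2}\psi. \tag{5}$$
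Here $\psi$ is continuous away from the origin, is $O(1/\|y\|)$ near it, and decays exponentially. In particular, for continuous $f>0$ and $g$ on the circle,
$$-s^2\sum_u\log(1-e^{-sf(u)})\to\kappa\int f^{-2}d\omega,\qquad s^3\sum_u\frac{g(u)}{e^{sf(u)}-1}\to2\kappa\int gf^{-3}d\omega. \tag{6}$$
These limits are unchanged if we restrict to $\mathcal P_D$ with $sD\to\infty$, or omit boundedly many terms.

In every sector, $e^{-s_Dq}+e^{-s_Dq'}\le1$, by convexity and $q+q'\ge D+1$. The numbers of words of length $\ell$ satisfy $W_\ell=W_{\ell-q}+W_{\ell-q'}$, so induction gives $W_\ell\le e^{s_D\ell}$. In the first sector $(q,q')=(1,D)$, and induction also gives $W_\ell\ge e^{s_D(\ell-D)}$. Appending $e_1$ turns a word into a block, and $e^{-s_DD}=1-e^{-s_D}\ge c/D$. Consequently
$$\#\{\text{blocks of length }\ell\}\ \begin{cases}\le e^{s_D\ell}&\text{in every sector},\\ \ge cD^{-1}e^{s_D\ell}&\text{in the first sector}.\end{cases} \tag{7}$$

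**Lemma 5.** *If there are $V$ first-quadrant chains of order $D$ and length $\ell_0=\lfloor L/4\rfloor$, then $M_D(P)\ge(V/P)^4$.*

*Proof.* At least $V/P$ of the chains share an endpoint $(a,b)$. Any four of these, successively rotated, form a closed chain. Opposite quarters of (3) lie in rectangles with sides $a+1$ and $b$, placed at opposite corners of a square of side $a+b+1$. Such rectangles can meet only at the center of the square, and only when $a+1=b$. The initial unit step of each quarter makes it miss that point. The chain is therefore simple.

If $L=4\ell_0+2$, prepend $e_1$ to $w_0$ and $-e_1$ to $w_2$. This injective operation gives another chain of order $D$. It is simple, since it bounds $A\cup(A+e_1)$. ∎

For $D\ge2$, call the eight sectors containing a unit vector *axial*. The blocks in the other sectors form the *bulk* of a chain. For $f>0$, put
$$Z(f)=\sum_{\text{bulks }w}e^{-\mu_w(f)}=\prod_{\text{non-axial }(u,v)}\frac1{(1-e^{-f(u)})(1-b_{uv})},\qquad b_{uv}=\frac1{(e^{f(u)}-1)(e^{f(v)}-1)}.$$
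The product formula holds when all $b_{uv}<1$. We write $Z(s)$ for $Z(s|\cdot|)$.

**Lemma 6.** *Let $D\to\infty$ and $s\to0$ with $s\ge s_D-1/(2D)$. Fix a continuous $f\ge|\cdot|$. The factors $(1-b_{uv})^{-1}$ contribute to $\log Z(sf)$ an amount that is both $O(D)$ and $o(s^{-2})$. Hence*
$$\log Z(sf)\sim\kappa s^{-2}\int f^{-2}d\omega,\qquad \log Z(s)\sim4\kappa s^{-2}.$$

*Proof.* To bound the $b_{uv}$, it suffices to take $f=|\cdot|$. Non-axial sectors have $q,q'\ge2$. By log-concavity of $y\mapsto e^y-1$ and the relation $e^{-s_DD}\sim s_D$,
$$b_{uv}\le\frac1{(e^{2s}-1)(e^{s(D-1)}-1)}\le\frac{\sqrt e}2+o(1)<0.9.$$
So $-\log(1-b_{uv})\le Cb_{uv}$. The larger of $q,q'$ exceeds $D/2$, and $sD\to\infty$. Therefore
$$\sum b_{uv}\le C\sum_{q=1}^D\frac1{e^{sq}-1}\sum_{q'=D-q+1}^De^{-sq'}=\frac{CDe^{-sD}}{e^s-1}.$$
This is $O(D)$ because $e^{-sD}=O(s)$. It is $o(s^{-2})$ because $sDe^{-sD}\to0$. Now apply (6), noting that $\int|\omega|^{-2}d\omega=4$. ∎

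Let $\mathbb P_s$ give a bulk of length $\ell$ the probability $e^{-s\ell}/Z(s)$. By (7), such a bulk has at most $P^8e^{s_D(L-\ell)}$ completions to a chain of length $L$. Thus, for $s\ge s_D$ and any set $\mathcal E$ of bulks,
$$\#\{\text{chains of length }L\text{ with bulk in }\mathcal E\}\le P^8e^{sL}Z(s)\,\mathbb P_s(\mathcal E). \tag{8}$$

### B. Proof of Theorem 2

Passing to subsequences, we may assume that either $D$ is constant, or $D\to\infty$ and $D/D_*\to t$. For constant $D$, (7) and Lemma 5 give $\log M_D(P)=s_DP+O(\log P)$.

Let $D\to\infty$. The minimum in the theorem is attained at $s=\max(s_D,\sigma)$, and $8\kappa s^{-3}/P\to\lambda$. The upper bound follows from (8) and Lemma 6.

If $t\ge1$, then $s\sim\sigma$. By (2) and Lemma 5,
$$M_D(P)\ge M_\infty(P)\ge e^{(3\kappa^{1/3}-o(1))P^{2/3}}=e^{sL}Z(s)\,e^{o(s^{-2})}. \tag{9}$$

If $t<1$, then eventually $s=s_D$, and $D^2=o(P)$. Put $s'=s-1/(2D)\sim s$. By Lemma 6 and (6),
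$$\log\frac{Z(s')}{Z(s)}\le\frac1{2D}\sum_{u\in\mathcal P}\frac{|u|}{e^{s'|u|}-1}+O(D)=\frac{(\lambda+o(1))P}{2D}.$$
The ratio $Z(s')/Z(s)$ equals $\mathbb E_se^{\ell/(2D)}$. Markov's inequality gives, for fixed $\varepsilon>0$ and large $P$,
$$\mathbb P_s\big(\ell>(\lambda+\varepsilon)P\big)\le e^{-\varepsilon P/(3D)}. \tag{10}$$

The four quarters of the bulk are independent and, up to rotation, identically distributed. Since $\lambda<1$, (10) implies that each has length at most $\ell_0$ with probability at least $1/2$. Complete each such quarter to length $\ell_0$ using the first sector. By (7), this produces at least $cD^{-1}e^{s\ell_0}Z(s)^{1/4}$ quarter chains. Lemma 5 yields
$$M_D(P)\ge P^{-C}e^{sL}Z(s). \tag{11}$$
Together with Lemma 6, (9) and (11) prove the lower bound. ∎

### C. Proof of Theorem 3

Keep $s=\max(s_D,\sigma)$, and let $\mu$ be the step measure of the bulk. Fix a continuous $g\ge0$. For small fixed $\eta>0$, Lemma 6 gives
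$$\log\mathbb E_se^{-\eta s\mu(g)}=\log\frac{Z(s(|\cdot|+\eta g))}{Z(s)}=s^{-2}\big(-8\kappa\eta\,\mu_0(g)+O(\eta^2)+o(1)\big).$$
When $t>0$, Markov's inequality with $\eta$ small enough therefore gives
$$\mathbb P_s\big(\mu(g)/P<\lambda\mu_0(g)-\varepsilon\big)\le e^{-cs^{-2}}. \tag{12}$$

Insert (10) and (12) into (8), and compare with (9) or (11). We find that all but $o(M_D(P))$ chains of length $L$ satisfy
$$\mu(g)/P\ge\lambda\mu_0(g)-\varepsilon,\qquad \mu(|\cdot|)/P\le\lambda+\varepsilon. \tag{13}$$
Here the first inequality is trivial for $t=0$, and the second is trivial for $t\ge1$.

Apply (13) to $g$ and to $C|\cdot|-g$, with $C$ large. It follows that $\mu/P\to\lambda\mu_0$ in probability for a uniform $D$-CPM. The remaining length, $(1-\lambda+o(1))P$, consists of steps within angle $O(1/D)$ of the axes. The chain is closed and $\mu_0$ has zero barycenter. Hence every limit of the remaining scaled measure has the form $(1-\lambda)\mu_R$. Lemma 4 completes the proof. ∎

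## Appendix C: The Critical Window

### A. Reduction to a Local Limit Theorem

Let $C_D$ be the number of closed chains of order $D$ and length $L$, simple or not. Under (1) we have $t=1$. By (13), all but $o(M_D(P))$ of these chains have $\mu_w/P$ in any prescribed neighborhood of $\mu_0$. By Lemma 4, they are eventually simple if the neighborhood is small enough. Hence $M_D(P)\sim C_D$. The same argument with order $P$ gives $M_\infty(P)\sim C_\infty$.

Choose $s$ so that $\sum_{u\in\mathcal P}|u|/(e^{s|u|}-1)=L$. Recall from [17, Ch. XVIII] that
$$\sum_{q\le y}\varphi(q)=\frac{y^2}{2\zeta(2)}+O(y\log y). \tag{14}$$
Partial summation gives $L=8\kappa s^{-3}+O(s^{-2}\log(1/s))$. Thus $s=\sigma(1+O(\sigma\log(1/\sigma)))$, and (1) also holds with $s$ in place of $\sigma$.

Define $Y(u)=(u_1^++u_2^+,u_1,u_2)$, which is linear on each quadrant. A chain is closed and has length $L$ exactly when the values of $Y$ on its letters sum to $y_0=(L/2,0,0)$. Let $\nu_u$, $u\in\mathcal P$, be independent with $\mathbb P(\nu_u=j)\propto e^{-s|u|j}$ for $j\geq0$. Put
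$$X=\sum_u\nu_uY(u).$$
By symmetry and the choice of $s$, we have $\mathbb EX=y_0$.

Write $G(s)=G_D(e^{-s},e^{-s})$, which is shown to be finite below. Independently for each quadrant, draw a vector $y$ with probability $e^{-s|y|}[z^y]G_D/G(s)$ and rotate it into that quadrant. Let $\Delta$ be the sum of the values of $Y$ on these four vectors, taken independent of $X$. Extracting coefficients in Lemma 3 gives
$$\frac{C_D}{C_\infty}=G(s)^4\,\frac{\mathbb P(X+\Delta=y_0)}{\mathbb P(X=y_0)}. \tag{15}$$

**Lemma 7.** *There is a nondegenerate centered Gaussian density $\phi$ on $\mathbb R^3$ such that*
$$\sup_{y\in\mathbb Z^3}\big|s^{-6}\,\mathbb P(X=y)-\phi(s^2(y-y_0))\big|\to0.$$

*Proof.* By (5), the covariance of $s^2X$ converges. The limit is positive definite, because $Y$ is continuous and its values span $\mathbb R^3$. With $a_u=e^{-s|u|}$, the centered summands have total third absolute moment at most
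$$Cs^6\sum_u\frac{|u|^3a_u}{(1-a_u)^3}=O(s).$$
Lyapunov's theorem gives a Gaussian limit for $s^2(X-y_0)$. By Fourier inversion and dominated convergence, it remains to prove
$$\big|\mathbb Ee^{i\langle\vartheta,X\rangle}\big|\le\exp\big(-c\min\{s^{-2},s^{-4}\|\vartheta\|^2\}\big),\qquad\vartheta\in[-\pi,\pi]^3. \tag{16}$$

For $|u|\le1/s$, we have $|\mathbb Ee^{i\alpha\nu_u}|\le e^{-c(1-\cos\alpha)}$. Let $T$ be the set of primitive vectors with $|u|\le 1/s$ in one open quadrant. Let $e$ be one of the two unit vectors bounding that quadrant.

The set $T$ has $(3/\pi^2+o(1))s^{-2}$ points and lies in a triangle of area $s^{-2}/2$. Since $6/\pi^2>0.6$, for every integer $0\le j\le1/(100s)$ there are at least $cs^{-2}$ pairs $u,u+je\in T$. Summing the inequality
$$1-\cos(\alpha-\alpha')\le2(1-\cos\alpha)+2(1-\cos\alpha')$$
over these pairs gives
$$\sum_{u\in T}\big(1-\cos\langle\vartheta,Y(u)\rangle\big)\ge cs^{-2}\big(1-\cos (j\langle\vartheta,Y(e)\rangle)\big).$$

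The four values of $\langle\vartheta,Y(e)\rangle$ are $\vartheta_1+\vartheta_2$, $\vartheta_1+\vartheta_3$, $-\vartheta_2$ and $-\vartheta_3$. One of them is at distance $\delta\ge\|\vartheta\|_\infty/2$ from $2\pi\mathbb Z$. Choose that $e$ and $j=\lfloor\min\{1/(100s),\pi/\delta\}\rfloor$. This proves (16). ∎

### B. Proof of Theorem 1

By (4), $G(s)=\prod(1+\beta_{q,q'})$, over coprime pairs with $k=q+q'>D$, where
$$\beta_{q,q'}=\frac{e^{-2sk}}{(1-e^{-sq}-e^{-sq'})(1-e^{-sk})}.$$
We have $1-e^{-sq}-e^{-sq'}=(1-e^{-sq})(1-e^{-sq'})(1-b)$. By log-concavity and (1),
$$b=\frac1{(e^{sq}-1)(e^{sq'}-1)}\le\frac1{(e^s-1)(e^{sD}-1)}\to0.$$
So the series defining each factor converges, and uniformly in the pair,
$$\beta_{q,q'}=(1+o(1))\,e^{-2sk}\Big(1+\frac1{e^{sq}-1}+\frac1{e^{sq'}-1}\Big)=o(1).$$
Thus $\log G(s)\sim S_1+S_2$, where
$$S_1=\sum_{k>D}\varphi(k)e^{-2sk},\qquad S_2=2\sum_{q\ge1}\frac1{e^{sq}-1}\sum_{\substack{k>\max(D,q)\\ \gcd(k,q)=1}}e^{-2sk}.$$

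By (14) and partial summation,
$$S_1\sim\frac{De^{-2sD}}{2\zeta(2)s}.$$
In $S_2$, the terms with $q>1/s$ total $O(s^{-2}e^{-2sD})$. For $q\le1/s$, Möbius inversion evaluates the inner sum as
$$e^{-2sD}\Big(\frac{\varphi(q)}{2sq}+O(q)\Big).$$
Now use $1/(e^{sq}-1)=1/(sq)+O(1)$ and $\sum_{q\le y}\varphi(q)/q^2=(\log y)/\zeta(2)+O(1)$. We obtain
$$S_2=\frac{e^{-2sD}}{s^2}\Big(\frac{\log(1/s)}{\zeta(2)}+O(1)\Big).$$

Condition (1) gives $sD\sim\log(1/s)$ and $s^{-2}e^{-2sD}\log(1/s)\to e^{-2x}$. Hence
$$4\log G(s)\to4\Big(\frac12+1\Big)\frac{e^{-2x}}{\zeta(2)}=\frac{36}{\pi^2}e^{-2x}. \tag{17}$$

Replacing $s$ by $s-1/D$ in this calculation only replaces $x$ by $x-1$. If $\ell$ is the total length of the four vectors defining $\Delta$, it follows that
$$\mathbb Ee^{\ell/D}=\big(G(s-1/D)/G(s)\big)^4=O(1).$$
Since $s^2D\to0$, we get $s^2\Delta\to0$ in probability. By Lemma 7, both probabilities in (15) equal $s^6(\phi(0)+o(1))$. The theorem follows from (15) and (17). ∎

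## Appendix D: Local Large Deviations

We first take $\tau<\infty$. Put $s=N^{-1/3}$, and note that $sD\to\infty$.

### A. Upper Bound

Fix $\eta>0$ and a continuous $f\ge(\tau+\eta)|\cdot|$. The chains being counted have length $O(N)$. By Lemma 4, they satisfy $\mu_w(f)\le N(\mu_K(f)+\eta)$ once $\varepsilon$ is small and $N$ is large.

Eventually $sf\ge s_D|\cdot|$. By (7), the blocks of length $O(N)$ in an axial sector have total weight $\sum e^{-s\mu(f)}=O(N)$. Therefore
$$M_D(K,\varepsilon,N)\le CN^8\,Z(sf)\,e^{sN(\mu_K(f)+\eta)}.$$
Apply Lemma 6 with parameter $(\tau+\eta)s$ and function $f/(\tau+\eta)$. The upper limit in Theorem 4 is then at most
$$\mu_K(f)+\kappa\int f^{-2}d\omega+\eta. \tag{18}$$

Let $f_*=\max\{(2\kappa/\rho)^{1/3},\tau|\omega|\}$. Redefine it as $\tau|\omega|$ on a Lebesgue-null set carrying the singular part of $\mu_K$. Wherever $\rho>0$ off that set,
$$f_*\rho+\kappa f_*^{-2}=3(\kappa/4)^{1/3}r^{2/3}+\tau|\omega|(\rho-r).$$
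For small $\eta$, the function $\min\{f_*+\eta|\omega|,1/\eta\}$ lies between $(\tau+\eta)|\omega|$ and $1/\eta$. Its value in (18) is at most $I_\tau(K)+O(\eta)$. Approximate it in $L^1(\mu_K+d\omega)$ by continuous functions with the same bounds, and let $\eta\to0$.

### B. Lower Bound

Approximate $r$ in $L^1$ by a continuous $r'>0$. Approximate $\mu_K-r\,d\omega$ weakly by a measure $\alpha$ supported on finitely many primitive directions $u_i$. After adding small atoms on the axes, we may assume that $r'd\omega+\alpha$ has zero barycenter. It then equals $\mu_{K'}$ for a body $K'$ as close to $K$ as we wish. Let $c_i>0$ be the contribution of $u_i$ to $\alpha(|\cdot|)$.

*The curved part.* Put $f=(2\kappa/r')^{1/3}$. In each sector $(u,v)$ with $u\notin\{u_i\}$, take the block $u^{\nu_u}$, where the $\nu_u$ are independent geometric variables with ratios $e^{-sf(u)}$. Let $\mu$ be the resulting step measure. By (5) and (6), for continuous $g$, the variable $\mu(g)$ has mean $N(\int gr'd\omega+o(1))$ and variance $O(N^{4/3})$.

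Hence $\mu/N\to r'd\omega$ uniformly on a sequence of events of probability at least $1/2$. By (6), every outcome in these events has probability
$$\exp\Big(-N^{2/3}\Big[\int(fr'+\kappa f^{-2})\,d\omega+o(1)\Big]\Big).$$
The number of such outcomes is therefore at least
$$\exp\Big(N^{2/3}\Big[3(\kappa/4)^{1/3}\int (r')^{2/3}d\omega-o(1)\Big]\Big). \tag{19}$$

*The facets.* If $\tau=0$, fill the sector $(u_i,v)$ with a power of $u_i$ of length asymptotic to $c_iN$. If $\tau>0$, put $k=\lfloor c_iN/D\rfloor$, which tends to infinity, and use all blocks
$$v\,u_i^{j_1}\,v\,u_i^{j_2}\cdots v\,u_i^{j_k},\qquad1\le j_1,\dots,j_k\le D/\log D.$$
Since $|v|=D-O(1)$, each has length asymptotic to $c_iN$. The logarithm of their number is
$$(1+o(1))\,k\log D\sim c_iNs_D\sim\tau c_iN^{2/3}. \tag{20}$$

*Closing the chains.* Every chain so constructed has $\mu_w/N\to\mu_{K'}$, so its endpoint is $o(N)$. Close it by prepending $o(N)$ unit steps to the first blocks of the appropriate quarters. This map is at most $O(N^2)$-to-one. Since $r'>0$, Lemma 4 shows that the resulting chains are simple and that their scaled polygons converge to $\partial K'$. Multiply the counts in (19) and (20), and refine the approximations. This gives the lower bound $I_\tau(K)$.

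### C. The Case $N^{1/3}s_D\to\infty$

Every polyomino being counted has perimeter $(\operatorname{per}(K)+O(\varepsilon))N$, so Theorem 2 gives the upper bound. For the lower bound, approximate $\mu_K$ by a measure with zero barycenter that is supported on finitely many primitive directions and charges every open quadrant. Use only the facet blocks above, and close the chains as before. The first equivalence in (20) still holds and gives logarithmic count $(1+o(1))Ns_D\sum_i c_i$. The sum $\sum_ic_i$ can be made arbitrarily close to $\operatorname{per}(K)$. ∎
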